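# Minimax observers for linear DAEs as limits of Kalman filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we compare the infinite horizon minimax observer of a square linear stationary differential-algebraic equation (DAE), subject to noises of bounded energy, with the steady-state Kalman filters of nearby ODEs. Without regularity or index assumptions, we show that the minimax observer, whenever it exists, is a limit of such filters, and that the minimax error is the lower limit of their errors. We find all finite limits of the Kalman error matrices and all limits of the Kalman information matrices. If the system pencil has full normal rank, the information matrices converge with a Hölder exponent determined by its Jordan blocks on the imaginary axis and at infinity. This exponent is sharp whenever such blocks are present. In addition, we characterize the DAEs near which the error matrix is bounded, and prove that it is Lipschitz there.

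## I. Introduction

Let $F,A\in\mathbb R^{n\times n}$ and $H\in\mathbb R^{p\times n}$, $p\ge1$, define the DAE

$$\frac{d(Fx)}{dt}=Ax+f,\qquad y=Hx+\eta, \tag{1}$$

where the noises $f,\eta$ have bounded energy. Zhuk and Petreczky [1], [2] developed a theory of minimax observers for $\ell^TFx(t)$ which places no a priori restriction on $F$ and $A$. If $F$ is invertible and (1) is detectable, their observer is the steady-state Kalman filter. Such systems are dense among all systems (1), so the minimax observer extends the Kalman filter from a dense set. We ask two questions about this extension:

1. Is the minimax observer of every DAE a limit of Kalman filters of nearby ODEs?
2. Which other limits do these filters have, and how fast is the convergence when the limit is unique?

**Motivation.** A singular $F$ often results from neglecting small masses or capacitances. Their size, sign and location are rarely known, and restoring them may destroy the index and the Kronecker structure. The LTI system which [1] associates with a DAE is built by rank decisions, and its dimension jumps under such perturbations. Hence the construction does not tell us what the computed error says about nearby models.

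**Contribution of the paper.** Our main tool is the equation

$$F=P(G-A),\qquad G^TG=A^TA+H^TH,\qquad P\ge0$$

in two unknown square matrices $P,G$. For invertible $F$ it is the filter Riccati equation. For $A=0$, $H=I$ it is the polar decomposition of $F$. We prove the following.

- For every DAE (1), its solutions $P$ are exactly the finite limits of the Kalman error matrices (Theorem 1). They form an explicit translated cone when all minimax errors are finite and $A^TA+H^TH>0$ (Theorem 5).
- The answer to the first question is yes, whenever the observer exists (Theorem 2).
- If the system pencil has full normal rank, the information matrix changes by $O(\varepsilon^{1/\nu})$ under perturbations of size $\varepsilon$. Here $\nu$ is the largest size of a Jordan block on the imaginary axis or at infinity, and the exponent is sharp if such a block exists (Theorem 3). For deficient normal rank we find the whole set of limits (Theorem 4).
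- Either the error matrix is Lipschitz near the DAE, or for each $\ell\neq0$ the error is unbounded in every neighbourhood. A rank test decides between the two cases (Theorem 6).

**Related work.** Existence and computation of the observer for a fixed DAE were settled in [1]–[3]. Singular perturbation theory compares Riccati equations with their descriptor limits for structured families, typically with one or several small parameters on the diagonal of $F$; see [4]–[6]. More general degenerations, and their continuity in the graph topology, were studied in [7], [8]. In contrast, we allow all perturbations and all limiting DAEs, and we describe the limits also when convergence fails.

The information matrix is the value of a singular linear quadratic (LQ) problem. Its description by a dissipation matrix of low rank, used in Lemma 2, goes back to [9], [10]. The closest continuity result is that of Stoorvogel and Saberi [11], who link discontinuities of semi-stabilizing Riccati solutions to the failure of left invertibility. We therefore do not claim the qualitative continuity contained in Theorem 3 as new. Rates for general perturbations of matrix equations and of spectral densities are given in [12], [13]. The special case $A=0$, $H=I$ of the Lipschitz estimate, with only $F$ varying, follows from the inequality of Araki and Yamagami [14]. We are not aware of earlier descriptions of the limit sets, of the approximation theorem, of the sharp exponent for DAEs, or of the Lipschitz property across $\det F=0$.

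**Outline of the paper.** Section II states the problem and Section III contains the results. Two technical lemmas are proved in the appendix.

### A. Notation

We write $L^2$ for square integrable vector functions on $(0,\infty)$, and $\mathbb H^1$ for those whose derivative is also in $L^2$. The subspace $\mathbb H^1_0$ is defined by $x(0)=0$. The notation $P\ge0$ includes symmetry, $X^+$ is the pseudoinverse, and $[X;Y]$ is $X$ placed above $Y$. Objects which belong to a perturbed system carry its prime or index. Constants $C$ depend only on the unperturbed system and may change from line to line.

## II. Problem statement

We identify (1) with the triple $\Sigma=(F,A,H)$. As in [1], on $[0,t_1]$ the initial value $x_0=Fx(0)$ and the noises satisfy

$$x_0^TQ_0x_0+\int_0^{t_1}(f^TQf+\eta^TR\eta)\,dt\le1$$

with fixed positive definite weights. After multiplying the two equations of (1) by $Q^{1/2}$ and $R^{1/2}$, we may assume $Q=I$, $R=I$.

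An observer estimates $\ell^TFx(t_1)$ by $\int_0^{t_1}U(t_1,s)^Ty(s)\,ds$. Its error is the upper limit, as $t_1\to\infty$, of the worst-case squared estimation error. The *minimax error* $\sigma(\ell)\in[0,+\infty]$ is the infimum of this quantity over all observers. If it is finite for all $\ell$, then $\sigma(\ell)=\ell^TP(\Sigma)\ell$, and we call $P(\Sigma)\geq 0$ the *error matrix*.

Put

$$N=A^TA+H^TH,\qquad \Pi(s)=[sF-A;\,H],\qquad \mathcal Lx=(-F\dot x-Ax,\ Hx).$$

We say that $\Sigma$ has *full normal rank* if $\operatorname{Rank}\Pi(s)=n$ for some $s$.

**Definition 1 (Information matrix).** The matrix $\Omega=\Omega(\Sigma)\ge0$ is defined by

$$\xi^T\Omega\xi=\inf\{\|\mathcal Lx\|^2: x\in\mathbb H^1,\ x(0)=\xi\}. \tag{2}$$

After time reversal, (2) is the least noise energy with which (1) can reach $\xi$ while producing zero output. Unlike $P(\Sigma)$, this matrix exists for every DAE.

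**Definition 2 (Kalman triples).** $\Sigma$ is a *Kalman triple* if $F$ is invertible and the pair $(HF^{-1},AF^{-1})$ is detectable.

Kalman triples are dense, since observability is generic.

**Problem 1.** Given $\Sigma$, find the set $\mathscr P(\Sigma)$ of finite limits of $P(\Sigma_k)$, and the set $\mathscr I(\Sigma)$ of limits of $\Omega(\Sigma_k)$, over all sequences of Kalman triples $\Sigma_k\to\Sigma$. Decide whether the minimax observer of $\Sigma$ is a limit of the corresponding filters.

## III. Main results

In §III-A we collect the facts we need about the dual problem. In §III-B we find $\mathscr P(\Sigma)$ and answer the first question. In §III-C we find $\mathscr I(\Sigma)$ and the rate of convergence. In §III-D we apply these results to the dependence of the error matrix on the coefficients.

### A. Dual control problem

With $w=(z,u)$, $\mathcal E=[F^T,\,0]$ and $\mathcal A=[A^T,\,-H^T]$, the dual DAE of [1] reads

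$$\frac{d(\mathcal Ew)}{dt}=\mathcal Aw. \tag{3}$$

Let $\mathscr B$ be the space of its solutions in $L^2$, and define

$$\Gamma w=(\mathcal Ew)(0),\qquad V(c)=\inf\{\|w\|^2:w\in\mathscr B,\ \Gamma w=c\},$$

with $\inf\emptyset=+\infty$. Integration by parts shows that a function $w\in L^2$ satisfies $w\in\mathscr B$ and $\Gamma w=c$ if and only if

$$\langle w,\mathcal Lx\rangle=c^Tx(0)\quad\text{for all }x\in\mathbb H^1. \tag{4}$$

In particular, $\mathscr B=(\mathcal L\mathbb H^1_0)^\perp$ is closed and $\Gamma$ is bounded.

**Proposition 1 (Duality [1], [2]).** $\sigma(\ell)=V(F^T\ell)$. If this value is finite and $(z,u)$ is the minimizer, then $U(t,s)=u(t-s)$ is a minimax observer.

Indeed, by [2, Theorem 1], the worst-case error of $U$ on $[0,t_1]$ is an infimum over the solutions of (3) with $(\mathcal Ew)(0)=F^T\ell$ and $u(s)=U(t_1,t_1-s)$. The cost is $\int_0^{t_1}|w|^2$ plus a fixed nonnegative quadratic form in $(\mathcal Ew)(t_1)$. For $w\in\mathscr B$ the terminal term tends to zero, which gives $\sigma(\ell)\le V(F^T\ell)$. A weak limit of finite horizon solutions of bounded cost gives the reverse inequality.

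We call $u$ the *kernel* of the minimax observer. For a Kalman triple it is the impulse response of the Kalman filter.

**Lemma 1.** Let $\mathcal C=\operatorname{im}\Omega$.

(a) $\Omega=\Gamma\Gamma^*$ and $\mathcal C=\Gamma\mathscr B\subseteq\operatorname{im}F^T$. Moreover, $V(\Omega\xi)=\xi^T\Omega\xi$, with minimizer $\Gamma^*\xi$, and

$$\xi^T\Omega\xi=\max_{w\in\mathscr B}\big(2\xi^T\Gamma w-\|w\|^2\big). \tag{5}$$

(b) The minimizers are the functions $We^{A_ct}a$, where $A_c$ is a stable matrix, the columns of $\mathcal EW$ form a basis of $\mathcal C$, and

$$\mathcal EWA_c=\mathcal AW. \tag{6}$$

(c) If $\Sigma_k\to\Sigma$, then $\limsup\xi^T\Omega_k\xi\le\xi^T\Omega\xi$ and $\liminf\sigma_k(\ell)\ge\sigma(\ell)$. If also $\sigma_k(\ell)\to\sigma(\ell)<\infty$, then the kernels converge in $L^2$.

*Proof.* By (4), $\Gamma^*\xi$ is the orthogonal projection of $\mathcal Lx$ onto $\mathscr B$, for any $x$ with $x(0)=\xi$. Its norm is the distance from $\mathcal Lx$ to $\mathcal L\mathbb H_0^1$. Thus $\Omega=\Gamma\Gamma^*$, and (a) follows.

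The minimizers form the finite dimensional space $\operatorname{im}\Gamma^*$, which $\Gamma$ maps bijectively onto $\mathcal C$. A tail of a minimizer is a minimizer, so this space is shift invariant. This gives (b).

The first claim of (c) follows from (2). For the second, a bounded sequence of minimizers has a weakly convergent subsequence, and (4) passes to the limit. If the costs converge to $\sigma(\ell)$, every weak limit is the unique minimizer and the norms converge. Hence the convergence is strong. ∎

Consider now the *polar equation*

$$F=P(G-A),\qquad G^TG=N,\qquad P\ge0, \tag{7}$$

with $P,G\in\mathbb R^{n\times n}$. Throughout, we write $Z=G-A$.

**Lemma 2.**

(a) For every $\Sigma$ there exists $G\in\mathbb R^{n\times n}$ with $G^TG=N$ and $F^TZ=\Omega$.

(b) Let $F$ be invertible. Then (7) is solvable if and only if $\Sigma$ is a Kalman triple. In this case the solution is unique, $P=P(\Sigma)>0$, $F^TZ=\Omega$, and all zeros of $\det(sF+G)$ have negative real part.

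*Proof.* (a) Add $\delta(|x|^2+|\dot x|^2)$ to the integrand in (2). This gives a regular LQ problem for $\dot x=v$, whose value matrix $\Omega_\delta$ decreases to $\Omega$ as $\delta\downarrow0$. Its Riccati equation says that the form

$$|Fv+Ax|^2+|Hx|^2+\delta(|x|^2+|v|^2)+2x^T\Omega_\delta v$$

is nonnegative and has rank $n$. Its limit therefore equals $|F_0v+G_0x|^2$ for some $n\times n$ matrices $F_0,G_0$. Since $F_0^TF_0=F^TF$, we have $F=OF_0$ with $O$ orthogonal. Take $G=OG_0$ and compare coefficients.

(b) Equation (7) forces $P>0$ and $G=A+P^{-1}F$. With $\bar A=AF^{-1}$ and $\bar H=HF^{-1}$, the condition $G^TG=N$ becomes

$$\bar AP+P\bar A^T-P\bar H^T\bar HP+I=0.$$

This equation has a nonnegative solution exactly when $(\bar H,\bar A)$ is detectable. The solution is then unique, positive definite, stabilizing, and equal to $P(\Sigma)$. By Lemma 1(a), $P=F\Omega^{-1}F^T$, so $\Omega=F^TP^{-1}F=F^TZ$. Finally, the stable matrix $\bar A-P\bar H^T\bar H$ equals $-P(GF^{-1})^TP^{-1}$. ∎

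The condition $G^TG=N$ is equivalent to $Z^TZ+Z^TA+A^TZ=H^TH$. Hence, if it holds and $F^TZ$ is symmetric, then

$$Zx=0\ \Longrightarrow\ Hx=0,\quad Z^TAx=0,\quad Z^TFx=0. \tag{8}$$

### B. Approximation by Kalman filters

**Theorem 1 (Limits of error matrices).** For every triple $\Sigma$, the set $\mathscr P(\Sigma)$ consists exactly of the matrices $P$ for which some $G$ satisfies (7). It is nonempty if and only if $\sigma(\ell)<\infty$ for all $\ell$, and then $P(\Sigma)$ is its least element. If $H\ne0$ and $N>0$, every element of $\mathscr P(\Sigma)$ can be reached by perturbing $F$ alone.

*Proof of Theorem 1.* Let $\Sigma_k\to\Sigma$ be Kalman triples with $P(\Sigma_k)\to P$. The matrices $G_k$ are bounded because $G_k^TG_k=N_k$. Along a subsequence, (7) passes to the limit.

Conversely, let $(P,G)$ solve (7), and write $G=ON^{1/2}$ with $O$ orthogonal. Choose $(A_k,H_k)\to(A,H)$ with $H_k\ne0$ and $N_k>0$. If $(A,H)$ has these properties, take the constant sequence.

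The singular values of $A_kN_k^{-1/2}$ are at most $1$, and the last one is smaller than $1$. Hence the analytic function $O'\mapsto\det(O'-A_kN_k^{-1/2})$ does not vanish identically on either component of the orthogonal group. To see this, evaluate it at $\operatorname{diag}(-1,\dots,-1,\pm1)$ in the singular vector bases.

We can therefore choose orthogonal $O_k\to O$ such that $G_k=O_kN_k^{1/2}$ makes $G_k-A_k$ invertible. Put

$$P_k=P+I/k,\qquad F_k=P_k(G_k-A_k).$$

Then $F_k\to F$. By Lemma 2(b), $(F_k,A_k,H_k)$ is a Kalman triple with error matrix $P_k$.

If $P\in\mathscr P(\Sigma)$, then $\sigma(\ell)\le\ell^TP\ell$ by Lemma 1(c). Conversely, suppose that $\sigma$ is finite everywhere. Then $\mathcal C=\operatorname{im}F^T$ and $P(\Sigma)=F\Omega^+F^T$. With $G$ from Lemma 2(a), we get $P(\Sigma)Z=F\Omega^+\Omega=F$. Thus $P(\Sigma)$ solves (7). ∎

The next theorem also covers DAEs for which only some of the functionals $\ell^TFx$ can be estimated.

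**Theorem 2 (Approximation).** For every triple $\Sigma$ there is a sequence of Kalman triples $\Sigma_k\to\Sigma$ such that $\sigma_k(\ell)\to\sigma(\ell)$ in $[0,+\infty]$ for all $\ell$. Whenever $\sigma(\ell)<\infty$, the kernels of the Kalman filters converge in $L^2$ to the kernel of the minimax observer. In particular,

$$\sigma(\ell)=\liminf_{\Sigma'\to\Sigma,\ \Sigma'\text{ Kalman}}\sigma'(\ell).$$

*Proof of Theorem 2.* We first perturb $(A,H)$ so that all errors become finite and none increases.

Choose a basis of $\mathbb R^{n+p}$ which starts with the columns of $W$ from (6) and ends with a basis of $\ker\mathcal E$. In a matching basis of $\mathbb R^n$, equation (3) becomes

$$\begin{aligned}\dot w_1&=A_cw_1+A_{12}w_2+A_{13}w_3+A_{14}w_4,\\ \dot w_2&=A_{22}w_2+A_{23}w_3+A_{24}w_4,\\ 0&=A_{32}w_2+A_{33}w_3+A_{34}w_4.\end{aligned}$$

Here $A_{33}$ is square and $w_4\in\mathbb R^p$. Perturb $A_{33}$ so that it is invertible, and eliminate $w_3$. Then perturb $A_{22},A_{24}$ so that the equation for $w_2$ is controllable by $w_4$. Since $A_c$ is stable, the resulting ODE for $(w_1,w_2)$ is stabilizable.

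These arbitrarily small changes of $\mathcal A$ are changes of $(A,H)$, and they preserve (6). So the new triple $\Sigma'$ has finite errors for all $\ell$. Moreover $\sigma'\le\sigma$, because the old minimizers remain solutions.

Take such a $\Sigma'$ within $1/k$ of $\Sigma$. By Theorem 1, there is a Kalman triple $\Sigma_k$ within $1/k$ of $\Sigma'$ with $\|P(\Sigma_k)-P(\Sigma')\|\le1/k$. Then $\sigma_k(\ell)\le\sigma(\ell)+|\ell|^2/k$, and Lemma 1(c) completes the proof. ∎

### C. Limits of the information matrix

Call a Jordan block in the Kronecker form [15] of $\Pi(s)$ *critical* if its eigenvalue is purely imaginary (possibly zero) or infinite. Let $\nu$ be the largest size of a critical block, with $\nu=1$ if there is none.

**Theorem 3 (Full normal rank).** Let $\Sigma$ have full normal rank. There is $C>0$ such that the following holds for all sufficiently small $\varepsilon>0$.

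(a) Every triple $\Sigma'$ with $\|\Sigma'-\Sigma\|\le\varepsilon$ satisfies

$$-C\varepsilon I\le\Omega(\Sigma')-\Omega(\Sigma)\le C\varepsilon^{1/\nu}I. \tag{9}$$

In particular, $\mathscr I(\Sigma)=\{\Omega(\Sigma)\}$.

(b) For every such $\Sigma'$, and every $\ell$ with $|\ell|\le1$ and $\sigma(\ell)<\infty$, there is $\ell'$ with $|F'^T\ell'-F^T\ell|\le C\varepsilon$ and

$$|\sigma'(\ell')-\sigma(\ell)|+\|u'-u\|^2\le C\varepsilon^{1/\nu}.$$

Here $u'$ and $u$ are the kernels for $(\Sigma',\ell')$ and $(\Sigma,\ell)$.

(c) If there is a critical block, then some Kalman triple $\Sigma'$ with $\|\Sigma'-\Sigma\|\le\varepsilon$ satisfies $\|\Omega(\Sigma')-\Omega(\Sigma)\|\ge\varepsilon^{1/\nu}/C$.

We will use the following lemma, proved in the appendix.

**Lemma 3.** Let $\Sigma$ have full normal rank, and fix $\alpha>0$. For $|\xi|\le1$ and $0<\tau\le1$ there is $x\in\mathbb H^1$ with $x(0)=\xi$ and

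$$\|\mathcal Lx-\Gamma^*\xi\|^2\le C\tau,\qquad \|x\|_{\mathbb H^1}^2\le C\tau^{1-2\nu},\qquad \int_0^\infty e^{-\alpha t}(|x|+|\dot x|)\,dt\le C\tau^{1-\nu}.$$

*Proof of Theorem 3.* The Kronecker form of $s\mathcal E-\mathcal A=\Pi(s)^T$ consists of Jordan blocks and exactly $p$ blocks $L_d$ of size $d\times(d+1)$, $d\ge0$. Each $L_d$ describes a chain of $d$ integrators with a free input.

Collect the blocks $L_d$ and the stable Jordan blocks into a first group. The remaining blocks form a regular pencil $s\mathcal E_2-\mathcal A_2$ with no eigenvalue in the open left half-plane. The first group is a stabilizable ODE, and the second has no nonzero $L^2$ solution. Hence $\mathcal C$ is exactly the coordinate subspace given by the rows of the first group.

*Lower bound in (9).* The derivative of $(W,A_c)\mapsto\mathcal EWA_c-\mathcal AW$ is

$$(X,Y)\mapsto\mathcal EXA_c-\mathcal AX+\mathcal EWY.$$

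The last term takes every value with columns in $\mathcal C$. On the remaining rows we have the map $X_2\mapsto\mathcal E_2X_2A_c-\mathcal A_2X_2$. It is invertible, because $A_c$ and $s\mathcal E_2-\mathcal A_2$ have no common eigenvalue. So the derivative is onto. By the implicit function theorem, (6) for $\Sigma'$ has a solution $(W',A_c')$ within $C\varepsilon$ of $(W,A_c)$.

For $|\xi|\le1$ write $w=\Gamma^*\xi=We^{A_ct}a$, and put $w'=W'e^{A_c't}a\in\mathscr B'$. Then

$$\|w'-w\|+|\Gamma'w'-\Gamma w|\le C\varepsilon.$$

Inserting $w'$ into (5) for $\Sigma'$ gives the lower bound.

*Upper bound in (9).* Fix $\alpha>0$ such that $|w(t)|\le Ce^{-\alpha t}$, and take $x$ from Lemma 3. Since $\mathcal Lx-w$ is orthogonal to $w$,

$$\begin{aligned}\xi^T\Omega'\xi\le\|\mathcal L'x\|^2&=\|w\|^2+2\langle w,(\mathcal L'-\mathcal L)x\rangle+\|\mathcal L'x-w\|^2\\ &\le\xi^T\Omega\xi+C\big(\varepsilon\tau^{1-\nu}+\tau+\varepsilon^2\tau^{1-2\nu}\big).\end{aligned}$$

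Take $\tau=\varepsilon^{1/\nu}$.

*Proof of (b).* Apply the construction of $w,w'$ to $\xi=\Omega^+F^T\ell$. Choose $\ell'$ with $F'^T\ell'=\Gamma'w'$. By (5) and (9),

$$\sigma(\ell)-C\varepsilon^{1/\nu}\le2\xi^T\Gamma'w'-\xi^T\Omega'\xi\le\sigma'(\ell')\le\|w'\|^2\le\sigma(\ell)+C\varepsilon.$$

The squared distance from $w'$ to the minimizer for $(\Sigma',\ell')$ equals $\|w'\|^2-\sigma'(\ell')$. This gives the estimate for the kernels.

*Proof of (c).* Apply the Cauchy–Schwarz inequality to $\Gamma'^*\xi$ with $\xi\in\ker\Omega=\mathcal C^\perp$. For every nonzero, possibly complex, $L^2$ solution $w'$ of the perturbed dual DAE, we obtain

$$\|\Omega'-\Omega\|\ge\operatorname{dist}(\Gamma'w',\mathcal C)^2/\|w'\|^2.$$

We will make the right side at least $\tau/C$ by a perturbation of size $O(\tau^\nu)$. Let $e_1,\dots,e_\nu$ be a Jordan chain of a critical block of size $\nu$, and put $v(\beta)=\sum_j\beta^{j-1}e_j$.

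Suppose first that the eigenvalue is $i\omega$. Then

$$(\mathcal A-(i\omega+\beta)\mathcal E)v(\beta)=-\beta^\nu\mathcal Ee_\nu,$$

and $\mathcal Ee_1$ lies outside the complexification of $\mathcal C$. For $\omega=0$ the chain can be taken real. For $\omega\ne0$ the real and imaginary parts of $e_1$ are independent. In both cases, for $\beta=-\tau$, a real change of $\mathcal A$ of size $O(\tau^\nu)$ cancels the right side. Then $w'=e^{(i\omega-\tau)t}v(-\tau)$ is a solution with $\|w'\|^2\le C/\tau$ and $\operatorname{dist}(\Gamma'w',\mathcal C)\ge1/C$.

Suppose next that the eigenvalue is infinite. Then the chain is real, $\mathcal Ae_1\notin\mathcal C$, and

$$(\mathcal E-\beta\mathcal A)v(\beta)=-\beta^\nu\mathcal Ae_\nu.$$

Each block $L_d$ supplies a polynomial vector $k(\beta)$ with $(\mathcal E-\beta\mathcal A)k(\beta)=0$ and $\mathcal Ak(\beta)\in\mathcal C$. The $p$ vectors $k(0)$ and the vector $e_1$ are independent, so they cannot all have zero $z$-component. Adding one $k(\beta)$ to $v(\beta)$ if necessary, we may assume that $v=(z,u)$ has $z(0)\ne0$. For $\beta=-\tau$ put

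$$F'^T=F^T+\beta^\nu\mathcal Ae_\nu z(\beta)^T/|z(\beta)|^2.$$

Then $w'=e^{-t/\tau}v(-\tau)$ is a solution with $\|w'\|^2\le C\tau$. Moreover, $\Gamma'w'=-\tau\mathcal Av(-\tau)$ has distance at least $\tau/C$ from $\mathcal C$.

In both cases take $\tau$ to be a small constant times $\varepsilon^{1/\nu}$. The perturbed triple still has full normal rank, so $\Omega$ is continuous there by (a). We may therefore replace it by a nearby Kalman triple. ∎

When the normal rank drops, every limit allowed by the algebraic relations occurs.

**Theorem 4 (Deficient normal rank).** If $\Sigma$ does not have full normal rank, then

$$\mathscr I(\Sigma)=\{F^T(G-A):\ G\in\mathbb R^{n\times n},\ G^TG=N,\ F^T(G-A)\ge0\}.$$

The greatest element of this set is $\Omega(\Sigma)$. It is the only element if and only if $\Omega(\Sigma)=0$.

The proof uses the following fact about pencils, also proved in the appendix.

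**Lemma 4.** Every singular real square pencil is a limit of real pencils which have an invertible leading coefficient and all eigenvalues in the open right half-plane.

*Proof of Theorem 4.* The inclusion $\subseteq$ follows from Lemma 2(b) and the boundedness of $G_k$. For the converse, let $G^TG=N$ and $\Omega_0=F^TZ\ge0$.

*Step 1: splitting the equations.* We can write $[A;H]=\Theta G$, where $\Theta=[I-T;\,J]$ has orthonormal columns. Thus $Z=TG$ and

$$T+T^T=T^TT+J^TJ. \tag{10}$$

Put $M=F+Z$, $B=Z^TM=\Omega_0+Z^TZ$ and $S=ZB^+Z^T$. Since $B\ge Z^TZ$, we have $0\le S\le I$ and $SM=Z$. Consequently $TG=SM$ and $F=(I-S)M$.

By (10), $\ker T=\ker T^T\subseteq\ker J$. Multiplying $F,A,G$ on the left by an orthogonal matrix does not change the problem. Hence we may assume that $\ker T\cap\ker S$ is spanned by the last $n_2$ coordinate vectors, so that

$$T=\operatorname{diag}(T_1,0),\qquad S=\operatorname{diag}(S_1,0),\qquad J=[J_1,0].$$

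The matrix $[T_1,-S_1]$ has full row rank $n_1=n-n_2$. Let the columns of $[G_1;M_1]$ form a basis of its kernel. The first $n_1$ rows of $G$ and $M$ are then $G_1X$ and $M_1X$ for some $X\in\mathbb R^{n_1\times n}$. Define

$$\Sigma_1=(F_1,A_1,H_1)=\big((I-S_1)M_1,\ (I-T_1)G_1,\ J_1G_1\big),\qquad \Omega_1=F_1^T(G_1-A_1).$$

Then, omitting empty blocks,

$$F=[F_1X;F_2],\quad A=[A_1X;A_2],\quad H=H_1X,\quad G=[G_1X;A_2],\quad \Omega_0=X^T\Omega_1X. \tag{11}$$

*Step 2: $\Omega_1\in\mathscr I(\Sigma_1)$.* The matrices of size $(n_1+p)\times n_1$ with orthonormal columns form a connected analytic manifold. So we can perturb $[I-T_1;J_1]$ within it to make $T_1'$ invertible. We also perturb $S_1$ to $0<S_1'<I$.

Since $[T_1,-S_1]$ has full row rank, a basis $[G_1';M_1']$ of the new kernel can be chosen close to the old one. Both its blocks are invertible. The triple $\Sigma_1'$ defined by the same formulas satisfies

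$$F_1'=(S_1'^{-1}-I)(G_1'-A_1'),\qquad G_1'^TG_1'=N_1'.$$

By Lemma 2(b), it is a Kalman triple with information matrix $F_1'^T(G_1'-A_1')$, which is close to $\Omega_1$.

*Step 3: the remaining equations.* The matrix $F_1+G_1$ is invertible. Indeed, suppose $(F_1+G_1)x=0$, and put $g=G_1x$, $m=M_1x$. Then $T_1g=S_1m$ and $g+(I-S_1)m=0$, whence

$$g^TT_1g+m^TS_1(I-S_1)m=0.$$

Both terms are nonnegative, so (10) gives $T_1g=0$. Thus $m=-g\in\ker T_1\cap\ker S_1=\{0\}$, and $x=0$.

For imaginary $s$, symmetry of $F^TZ$ gives $(sF+G)^*(sF+G)=\Pi(-s)^*\Pi(-s)$. Therefore $\det(sF+G)\equiv0$. As $sF_1+G_1$ is regular, (11) shows that $\det[X;\,sF_2-A_2]\equiv0$.

We claim that there are $X',F_2',A_2'$, arbitrarily close to $X,F_2,A_2$, with two properties:

- $X'$ has full row rank;
- the restriction of $sF_2'-A_2'$ to $\ker X'$ has an invertible leading coefficient and all eigenvalues in the open right half-plane.

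If $n_2=0$, this is clear. If $X$ has full row rank, the restricted pencil is singular and Lemma 4 applies.

Otherwise $\ker X$ contains a subspace of dimension $n_2+1$. After a small change of $F_2,A_2$, the restriction to this subspace is equivalent to $[sI-\tilde A,-\tilde b]$ with $(\tilde A,\tilde b)$ controllable. Pole placement gives an $n_2$-dimensional subspace on which the pencil has the required property. Since $X$ vanishes on it, a small change of $X$ makes it exactly the kernel. This proves the claim.

*Step 4: assembling the triple.* Build $\Sigma'$ from $\Sigma_1',X',F_2',A_2'$ as in (11). It has full normal rank.

Let $(z_1,z_2,u)\in\mathscr B'$. Multiply (3) on the left by the transpose of a basis matrix of $\ker X'$. The result is an ODE for $z_2$ with all eigenvalues in the open right half-plane, so $z_2=0$. As $X'^T$ is injective, $\mathscr B'$ is the solution space for $\Sigma_1'$, and $\Gamma'=X'^T\Gamma_1'$. Hence

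$$\Omega(\Sigma')=X'^T\Omega(\Sigma_1')X',$$

which is close to $\Omega_0$. By Theorem 3(a), we may replace $\Sigma'$ by a nearby Kalman triple. Thus $\Omega_0\in\mathscr I(\Sigma)$.

*Step 5: the last two claims.* By Lemmas 2(a) and 1(c), $\Omega$ is the greatest element of $\mathscr I(\Sigma)$. In particular, it is the only element if $\Omega=0$.

Suppose now that $w=\Gamma^*\xi\ne0$. Choose a polynomial vector $k(s)$ with coprime entries and $\Pi(-s)k(s)=0$. For $\phi\in C_c^\infty(0,\infty)$, the function $\psi=k(d/dt)\phi$ satisfies $\mathcal L\psi=0$. If $\int w\psi^T=0$ for all $\phi$, then $k_j(-d/dt)w=0$ for all $j$, and coprimeness gives $w=0$.

Hence there are $\phi$ and a constant matrix $D$ with $\|w+D\psi\|<\|w\|$. By Lemma 1(a) and its proof, we can choose $x$ with $x(0)=\xi$ and $\|\mathcal Lx+D\psi\|<\|w\|$. The operator $\mathcal L+\varepsilon D$ belongs to a triple $\Sigma_\varepsilon\to\Sigma$, and

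$$(\mathcal L+\varepsilon D)(x+\psi/\varepsilon)=\mathcal Lx+D\psi+\varepsilon Dx.$$

Thus $\limsup_{\varepsilon\to0}\xi^T\Omega(\Sigma_\varepsilon)\xi<\xi^T\Omega\xi$. By Lemma 1(c), the same holds for Kalman triples close enough to $\Sigma_\varepsilon$, and their information matrices are bounded. Any limit point of these matrices differs from $\Omega$. ∎

**Remark 1 (A non-regular example).** Take $\dot x_1=f_1$, $0=f_2$, $y=x_1+\eta$, with state $(x_1,x_2)$. Theorem 4 gives

$$\mathscr I(\Sigma)=\{\operatorname{diag}(\theta,0):0\le\theta\le1\}.$$

The variable $x_2$ is absent from the DAE. After an arbitrarily small perturbation it acts as an unknown input, and it can remove any fraction of the information.

### D. Dependence of the error on the coefficients

**Theorem 5 (The cone of limits).** If $\sigma(\ell)<\infty$ for all $\ell$ and $N>0$, then

$$\mathscr P(\Sigma)=\{P(\Sigma)+AYA^T:\ Y\ge0,\ FY=0,\ HY=0\}.$$

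*Proof of Theorem 5.* Since $N>0$, the triple has full normal rank. Put $\mathcal N=\ker F\cap\ker H$.

Let $(P,G)$ solve (7). The sequence constructed in the proof of Theorem 1 has $\Omega_k=F_k^T(G_k-A_k)\to F^TZ$. So $F^TZ=\Omega$ by Theorem 3, and therefore

$$Z^TPZ=\Omega=Z^TP(\Sigma)Z.$$

Since $P-P(\Sigma)\ge0$, its image lies in $\ker Z^T$. By (7) and (8), $\ker Z\subseteq\mathcal N$ and $A\ker Z\subseteq\ker Z^T$. The latter inclusion is an equality, because $N>0$ makes $A$ injective on $\mathcal N$. Hence $P-P(\Sigma)=AYA^T$ with $Y\ge0$ and $\operatorname{im}Y\subseteq\mathcal N$.

Conversely, take $G$ from Lemma 2(a). For $x\in\mathcal N$ we have $|Gx|=|Ax|$ and $F^TGx=F^TAx$. So $Fv+Gx\mapsto Fv+Ax$, for $v\in\mathbb R^n$ and $x\in\mathcal N$, is a well-defined isometry. Extend it to an orthogonal matrix $O$, and replace $G$ by $OG$. This preserves $G^TG=N$ and $F^TZ=\Omega$, and now $Z\mathcal N=0$. By (8), $YA^TZ=0$ for each admissible $Y$. Thus $(P(\Sigma)+AYA^T)Z=F$, and Theorem 1 applies. ∎

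**Remark 2 (Index one is not enough).** The DAE $\dot x_1=-x_1+f_1$, $0=x_2+f_2$, $y=x_1+\eta$ is stable and has index one. Its error matrix is $\operatorname{diag}(\sqrt2-1,0)$. For fixed $\theta>0$ and $\varphi\to0$, the invertible matrices

$$F_\varphi=\begin{bmatrix}\sqrt2-1&0\\0&\theta\end{bmatrix}\begin{bmatrix}\sqrt2\cos\varphi+1&-\sin\varphi\\ \sqrt2\sin\varphi&\cos\varphi-1\end{bmatrix}$$

tend to $F=\operatorname{diag}(1,0)$. By Lemma 2(b), all the triples $(F_\varphi,A,H)$ have error matrix $\operatorname{diag}(\sqrt2-1,\theta)$. So for $\ell=(1,1)$ the functional $\ell^TF_\varphi x$ tends to $x_1$, while its error exceeds the minimax error by $\theta$. This is why $\ell$ has to be adjusted in Theorem 3(b).

**Theorem 6 (Dichotomy).** Consider the condition

$$\operatorname{Rank}[F;H]=n,\qquad \operatorname{Rank}\Pi(s)=n\ \text{ for all }\operatorname{Re}s\ge0. \tag{12}$$

(a) If (12) holds, then the error matrix exists and is Lipschitz on a neighbourhood of $\Sigma$ in the space of all triples.

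(b) If (12) fails, then for every $\ell\ne0$ there are Kalman triples $\Sigma_k\to\Sigma$ with $\sigma_k(\ell)\to\infty$.

*Proof of Theorem 6.* (a) Condition (12) says that $[\alpha F-\beta A;H]$ has rank $n$ on the compact set $|\alpha|^2+\beta^2=1$, $\operatorname{Re}\alpha\ge0$, $\beta\ge0$. Hence it is an open condition. It implies $N>0$.

We first show that $Z^{-1}$ is bounded over the Kalman triples near $\Sigma$. Otherwise there are Kalman triples $\Sigma_k\to\Sigma$ with $G_k\to G$ and $Z=G-A$ singular. The matrix $F^TZ$ is symmetric. By (8), $H$ vanishes on $\ker Z$, and both $F$ and $A$ map $\ker Z$ into $\ker Z^T$. By (12), $F$ does so bijectively.

Hence there are $\lambda\in\mathbb C$ and $x\ne0$ with $Zx=0$, $Hx=0$ and $Ax=\lambda Fx$. Condition (12) gives $\operatorname{Re}\lambda<0$. Then $\det(sF+G)$ vanishes at $s=-\lambda$, in the open right half-plane. It is not identically zero, because $G$ is invertible. This contradicts Lemma 2(b) and Hurwitz's theorem on zeros of limits.

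Choose an open ball $\mathcal U$ around $\Sigma$ on which (12) holds, $N^{-1}$ is bounded, and $Z^{-1}$ is bounded over Kalman triples. Then $P=FZ^{-1}$ is bounded over these triples. By Theorems 1 and 5, $\mathscr P(\Sigma')=\{P(\Sigma')\}$ for each $\Sigma'\in\mathcal U$. Thus $P$ is, at every point of $\mathcal U$, the limit of its values on a dense set. So it is continuous on $\mathcal U$.

Next we bound the derivative of $P$ at a Kalman triple in $\mathcal U$, where the stabilizing Riccati solution is smooth. Write $G=ON^{1/2}$ and $T=ZG^{-1}$. The matrices $T$ and $T^{-1}$ are bounded. By (10), $T+T^T\ge2\gamma I$, with $\gamma>0$ independent of the triple.

Differentiating $F=PZ$ gives

$$dP\,T+PK=D,\qquad K=dO\,O^T,\qquad D=\big(dF+P\,dA-PO\,d(N^{1/2})\big)G^{-1}.$$

Here $K$ is skew-symmetric and $\|D\|\le C\|d\Sigma\|$. Multiply on the right by $P$ and add the transpose. This removes $K$, and with $\Lambda=TP$ we get

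$$dP\,\Lambda+\Lambda^TdP=DP+PD^T.$$

The matrix $-\Lambda$ is stable, since $P\Lambda+\Lambda^TP>0$. Therefore

$$dP=\Psi+\Psi^T,\qquad \Psi=\int_0^\infty e^{-t\Lambda^T}D\,h(t)\,dt,\qquad h(t)=Pe^{-t\Lambda}.$$

The Laplace transform of $h$ is $(sP^{-1}+T)^{-1}$. Its norm is at most $1/\gamma$ for $\operatorname{Re}s\ge0$, however small the eigenvalues of $P$ are.

For a stable strictly proper scalar system of order at most $n$, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values [16]. So it is at most $2n$ times the $H_\infty$ norm. Applying this to each entry gives $\int_0^\infty\|h\|\,dt\le2n^3/\gamma$. It follows that $e^{-t\Lambda}=I-T\int_0^th$ is uniformly bounded too. Hence $\|dP\|\le C\|d\Sigma\|$.

A segment joining two Kalman triples in $\mathcal U$ meets $\det F=0$ at finitely many points, and all its other points are Kalman triples. Since $P$ is continuous, the derivative bound gives the Lipschitz estimate between the endpoints. By density it holds on all of $\mathcal U$.

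(b) We find $\Sigma'$ arbitrarily close to $\Sigma$, together with $x$ and $\lambda$, such that $\operatorname{Re}\lambda\ge0$, $\Pi'(\lambda)x=0$ and $\ell^TF'x\ne0$.

Suppose first that $Fx=0$ and $Hx=0$ for a real unit vector $x$. Perturb $A$ so that $\ell^TA'x\ne0$, and put $F'=F+A'xx^T/\lambda$ with $\lambda>0$ large.

Otherwise, $\operatorname{Rank}[F;H]=n$ and $\Pi(\lambda)x=0$ for some $x\ne0$ and $\operatorname{Re}\lambda\ge0$. Either $\lambda$ and $x$ can be taken real, or the real and imaginary parts of $x$ are independent. So there are real vectors $a,b$ with $a^Tx\ne0$ and $b^Tx=\lambda a^Tx$. Put $F'=F+\delta\ell a^T$ and $A'=A+\delta\ell b^T$ with small $\delta\ne0$.

In both cases, for $w\in\mathscr B'$ the function $\zeta=x^T\mathcal E'w\in L^2$ satisfies $\dot\zeta=\lambda\zeta$, so it vanishes. Thus $\Gamma'w\ne F'^T\ell$, and $\sigma'(\ell)=\infty$. By Lemma 1(c), the Kalman triples close to $\Sigma'$ have arbitrarily large errors. ∎

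**Remark 3.** Lipschitz continuity cannot be improved to differentiability. For $A=0$ and $H=I$, equation (7) gives $P=(FF^T)^{1/2}$.

## IV. Conclusions

We have shown that the minimax error of a square linear DAE is the lower semicontinuous envelope of the Kalman error, and that the minimax observer, when it exists, is a limit of Kalman filters. We have also determined all finite limits of the error matrices and all limits of the information matrices. When some minimax errors are infinite, we have found the lower and upper limits of each $\sigma_k(\ell)$, but not which combinations of values occur along a single sequence. That question and the finite horizon problem remain open.

## Appendix

*Proof of Lemma 3.* By linearity it suffices to treat a fixed $\xi$. We may work over $\mathbb C$ and take real parts at the end.

Constant changes of coordinates in its domain and range split $\mathcal L=\Pi(-d/dt)$ into Kronecker blocks $\mathcal L_j$. Let $\xi_j$ and $e_j$ be the corresponding parts of $\xi$ and $\Gamma^*\xi$. By Lemma 1, $e_j$ and all its derivatives decay exponentially. Moreover, $e_j$ lies in the closure of $\{\mathcal L_jx:x(0)=\xi_j\}$.

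Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $J$ denote the nilpotent upper shift matrix. There are three types of blocks.

*Non-critical blocks.* These are the blocks $L_d^T$ and the finite Jordan blocks off the imaginary axis. Their symbols satisfy $|\Pi_j(i\omega)v|\ge(1+|\omega|)|v|/C$ for real $\omega$. Extending by zero and using Plancherel's theorem, we get $\|x\|_{\mathbb H^1}\le C\|\mathcal L_jx\|$ on $\mathbb H^1_0$. So $\mathcal L_j\mathbb H^1_0$ is closed. Hence $e_j=\mathcal L_jx$ for some $x\in\mathbb H^1$ with $x(0)=\xi_j$, independent of $\tau$.

*An imaginary block of size $m\le\nu$.* In suitable coordinates, $\mathcal L_jx=\dot x-(i\omega I+J)x$. The function

$$x^0(t)=-\int_t^\infty e^{(i\omega I+J)(t-s)}e_j(s)\,ds$$

decays exponentially and satisfies $\mathcal L_jx^0=e_j$. We correct its initial value by adding

$$x^1=e^{i\omega t}(\phi,\dot\phi,\dots,\phi^{(m-1)}),\qquad \phi(t)=\rho(t)\chi(\tau t).$$

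Here $\rho$ is the polynomial of degree less than $m$ for which $x^1(0)=\xi_j-x^0(0)$. Then $\mathcal L_jx^1=e^{i\omega t}(0,\dots,0,\phi^{(m)})$. For $0\le r\le m$, the derivative $\phi^{(r)}$ is supported in $[0,2/\tau]$ and satisfies

$$|\phi^{(r)}(t)|\le C\tau^{r-m+1},\qquad |\phi^{(r)}(t)|\le C(1+t)^{m-1}.$$

Thus $\|\mathcal L_jx^1\|^2\le C\tau$ and $\|x^1\|_{\mathbb H^1}^2\le C\tau^{1-2m}$, and the weighted integral is bounded.

*An infinite block of size $m\le\nu$.* In suitable coordinates, $\mathcal L_jx=x-J^T\dot x$. The function $x^0=\sum_{r<m}(J^T)^re_j^{(r)}$ decays exponentially and satisfies $\mathcal L_jx^0=e_j$. We add

$$x^1=(\phi,\dot\phi,\dots,\phi^{(m-1)}),\qquad \phi(t)=\rho(t)\chi(t/\tau),$$

with $\rho$ chosen as before. Then $\mathcal L_jx^1=(\phi,0,\dots,0)$. The derivative $\phi^{(r)}$ is supported in $[0,2\tau]$ and bounded by $C\tau^{-r}$. Thus $\|\mathcal L_jx^1\|^2\le C\tau$ and $\|x^1\|_{\mathbb H^1}^2\le C\tau^{1-2m}$, and the weighted integral is at most $C\tau^{1-m}$.

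Assembling the blocks proves the lemma. ∎

*Proof of Lemma 4.* By the Kronecker form, a singular $m\times m$ pencil is equivalent to $\operatorname{diag}(L_d,L')$, where $L'$ has size $(e+1)\times e$ and $d+e+1=m$. An arbitrarily small perturbation makes $L'$ equivalent to $L_e^T$. This is the Brunovský form of a controllable single-input pair, transposed. So it suffices to treat $\operatorname{diag}(L_d,L_e^T)$.

Normalize the blocks so that $L_d(s)(1,s,\dots,s^d)^T=0$, and likewise for $L_e$. For a pencil $D(s)$ of size $(e+1)\times(d+1)$, Laplace expansion gives

$$\det\begin{bmatrix}L_d(s)&0\\ \delta D(s)&L_e(s)^T\end{bmatrix}=\pm\delta\sum_{i=0}^{e}\sum_{j=0}^{d}s^{i+j}D_{ij}(s).$$

The entries of $D$ are arbitrary real polynomials of degree at most one. We can therefore make the sum equal to $(s-1)^m$. Then the leading coefficient of the pencil is invertible and all its eigenvalues equal $1$. Let $\delta\to0$. ∎
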